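# GLOBAL CONVERGENCE OF BLOCKED MALS AT A RATE INDEPENDENT OF THE TENSOR ORDER FOR PARENT HAMILTONIANS OF INJECTIVE TENSOR TRAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified alternating linear scheme (MALS), or two-site DMRG, often solves eigenvalue problems of very high order in a few sweeps. We prove this for frustration-free nearest-neighbor operators with a uniform local gap whose ground state is a uniformly injective tensor train (TT) of rank $D$. An example is the AKLT chain with spin-1/2 ends. The modes are grouped into blocks of a sufficiently large fixed length $\ell$, the micro-problems are solved exactly, and their solutions are truncated by the SVD to any rank $R\ge D$. From every initial guess, each half sweep then multiplies the energy error by at most $Ce^{-c\ell}\le 1/2$, with constants independent of the order $d$. For fixed $\ell$ and $R$, accuracy $\varepsilon$ is reached with $O(d\log(d/\varepsilon))$ micro-problems of bounded size. No enrichment, randomization, or acceptance test is used. A second theorem concerns gapped operators that may be frustrated, provided that their local ground states are exponentially indistinguishable. With truncation tolerance $\tau$, one half sweep from any initial guess leaves an energy error $O(e^{-c\ell}+\tau)$ per mode.

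**Key words.** density matrix renormalization group, alternating linear scheme, tensor train, matrix product states, eigenvalue problem, global convergence

**AMS subject classifications.** 15A69, 65F15, 65K10, 82B10

## 1. Introduction.

The density matrix renormalization group (DMRG) algorithm [18, 20] computes the lowest eigenpair of an operator on a tensor space by optimizing two neighboring components of a tensor train [16] at a time. Holtz, Rohwedder, and Schneider [11] formulated it for general optimization tasks under the name MALS. They proved monotonicity and showed that the micro-problems are no worse conditioned than the original problem. They also observed that the iteration can stop at a point that is not a solution, and they left its convergence open.

For one problem they obtained much more. If a given tensor of known TT rank is approximated, a single half sweep from a generic guess of that rank recovers it exactly [11, Lemmas 4.2 and 4.3]. Neither the order $d$ nor the initial error enters. Practical experience with eigenvalue problems suggests something similar. For instance, White [21] reports that a Hartree–Fock variant of DMRG converges within five sweeps on chains of $10^3$ to $10^5$ atoms. The subject of this paper is a counterpart of the one-sweep lemma for eigenvalue problems.

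The existing theory is of a different kind. Local linear convergence of the one-component scheme was proved by Rohwedder and Uschmajew [17]. For positive definite linear systems, Dolgov and Savostyanov [6] obtained global convergence by enriching the bases with the residual. Their rate depends on the condition number, and the corresponding quantity for a gapped chain, the ratio of spectral width to gap, grows linearly in $d$. Eigensolvers with rank bounds, based on truncated global iterations, are analyzed in [4]. Ground states of gapped chains can be computed in polynomial time [2, 12], but by algorithms other than DMRG. Local minima in the TT format have been studied in [25], and joint optimization of several components can be NP-hard [7]. We know of no published result that gives global convergence of the two-site method with SVD truncation at a rate independent of $d$.

Our main result, Theorem 2.2, is such a statement for parent Hamiltonians of uniformly injective tensor trains. It holds for every initial guess and every rank bound at least equal to the rank of the solution. Theorem 2.3 treats frustrated operators satisfying a local uniqueness condition. In that case one half sweep reaches an error per mode that is exponentially small in the block length, so blocks of length $O(\log(d/\varepsilon))$ give total error $\varepsilon$. Both theorems concern MALS applied after grouping the modes into blocks. Some grouping is necessary (section 6).

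The proofs do not estimate the decrease of the energy in a single micro-step. We assign to each left basis the lowest energy that it permits when the remaining components are chosen freely, or are taken from the exact ground state. Right bases are treated in the same way. The micro-eigenvalue is almost the sum of these two values. The value of the old right basis, however poor, therefore cancels when we estimate the value of the new left basis. For the truncation, a dimension count shows that a left basis of size $R$ supports at most $R/D$ independent states of low energy. Continuing these states across the next cut needs no more than $R$ basis vectors.

Several ideas come from elsewhere. Value functions with terminal constraints are standard in receding horizon control [13]. The near-isometry of long TT segments goes back to Fannes, Nachtergaele, and Werner [8]. Lemma 3.2 is a form of Widman's hole-filling argument [22]. Section 5 uses a decoupling argument of the type found in [5, 12], and related constructions with two copies of a chain appear in [3].

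Section 2 describes the algorithm and states the results. Section 3 shows how tensors can be cut and joined at small cost in energy, and section 4 proves the contraction theorem. Section 5 treats frustrated operators. Examples and limitations are discussed in section 6.

## 2. Nearest-neighbor eigenvalue problems and the MALS.

We first fix notation and formulate the half sweep in terms of subspaces. We then introduce the two classes of operators.

### 2.1. Notation.

Let $\mathcal H=\bigotimes_{j=1}^d\mathbb C^{n_j}$, and let $\mathcal H_I$ be the product of the factors with indices in $I$. Real problems are included by complexification. We consider

$$H=\sum_{j=1}^{d-1}h_j,\qquad 0\le h_j\le 1,\qquad \mathcal J(U)=\frac{\langle U,HU\rangle}{\langle U,U\rangle},$$

where $h_j$ acts on the modes $j$ and $j+1$. For an interval $I$, $H_I$ is the sum of the terms acting inside $I$, and $\Pi_I$ is the orthogonal projector onto $\ker H_I$. The cut $j$ separates the modes $\le j$ from the others. Operators on some of the modes are extended by the identity. An operator inequality *on a subspace* is an inequality of quadratic forms there.

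A *state* is a positive semidefinite operator $\rho$ of trace one, and a unit tensor is identified with its projector. We write $\langle X\rangle_\rho=\operatorname{tr}\rho X$, $\rho_I$ for the marginal (partial trace) on $I$, and $\|\cdot\|_1$ for the trace norm. A *channel* is a completely positive trace-preserving map $T$. Its adjoint is $T^*$.

Three elementary facts will be used without comment. A channel on $I$ leaves the marginal outside $I$ unchanged. If the marginals on disjoint sets of modes are supported in certain subspaces, the state is supported in their tensor product. Finally, the minimum of $\mathcal J$ on a subspace is at most $\langle H\rangle_\rho$ for every state $\rho$ supported in it.

### 2.2. MALS on blocks.

Let $d\ge2\ell$. Partition the modes into consecutive blocks $B_1,\dots,B_N$, $N\ge2$, with lengths between $\ell$ and $2\ell$. Let $c_i$ be the last mode of $B_i$, and put $c_0=0$. A TT representation of $U\ne0$ with respect to the blocks, with right-orthonormal components, determines spaces

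$$\mathcal R_i\subset\mathcal H_{B_{i+1}}\otimes\mathcal R_{i+1},\qquad \mathcal R_N=\mathbb C,\qquad U\in\mathcal H_{B_1}\otimes\mathcal R_1 .$$

The following is the half sweep of [11, Algorithm 2] for the grouped tensor. The space $\mathcal V_i$ is the image of the two-component retraction operator used there.

**ALGORITHM 1.** A half sweep of MALS.

Set $\mathcal L_0=\mathbb C$. For $i=1,\dots,N-1$:

- (a) Compute a unit minimizer $W_i$ of $\mathcal J$ on $\mathcal V_i=\mathcal L_{i-1}\otimes\mathcal H_{B_i}\otimes\mathcal H_{B_{i+1}}\otimes\mathcal R_{i+1}$. Put $\lambda_i=\mathcal J(W_i)$.
- (b) Split the SVD of $W_i$ at the cut $c_i$ into a leading part $W_i'$ and a remainder $W_i''$.
- (c) Put $U_i=W_i'/\|W_i'\|$, and let $\mathcal L_i$ be the column space of $W_i'$ at this cut.

Return $U^+=U_{N-1}$.

The next half sweep is the mirror image, with the spaces $\mathcal L_i$ as input. In step (b), the *rank rule* keeps the $R$ largest nonzero singular values, or all of them if there are fewer. The *tolerance rule* requires $\|W_i''\|\le\tau$ for a given $\tau\in[0,1/2]$. Ties in (a) and (b) may be broken arbitrarily.

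Truncation can increase the energy, but the increase involves only one term of $H$.

**LEMMA 2.1.** *We have* $\mathcal J(U_i)-\lambda_i=-\langle W_i',h_{c_i}W_i''\rangle/\|W_i'\|^2$.

*Proof.* Since $W_i'\in\mathcal V_i$, stationarity gives $\langle W_i',(H-\lambda_i)(W_i'+W_i'')\rangle=0$. The two parts have orthogonal column spaces and orthogonal row spaces. Hence every operator acting on only one side of the cut has a zero matrix element between them. ∎

### 2.3. Operators with a TT ground state.

Let $\Omega$ be a unit tensor with SVDs

$$\Omega=\sum_{\alpha}\sigma_{j,\alpha}\,u_{j,\alpha}\otimes v_{j,\alpha}$$

at the cuts $j=0,\dots,d$. The sums for $j=0$ and $j=d$ have one term. Put $\mathcal R_j^\Omega=\operatorname{span}_\alpha v_{j,\alpha}$. For $a<b$, define $w^{ab}_{\alpha\beta}\in\mathcal H_{(a,b]}$ and a linear map $\Gamma_{ab}$ by

$$\Omega=\sum_{\alpha,\beta}\sigma_{a,\alpha}\sigma_{b,\beta}\,u_{a,\alpha}\otimes w^{ab}_{\alpha\beta}\otimes v_{b,\beta},\qquad \Gamma_{ab}(e_\alpha\otimes e_\beta)=w^{ab}_{\alpha\beta}.$$

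Comparison of coefficients gives

$$v_{a,\alpha}=\sum_\beta\sigma_{b,\beta}\,w^{ab}_{\alpha\beta}\otimes v_{b,\beta},\qquad u_{b,\beta}=\sum_\alpha\sigma_{a,\alpha}\,u_{a,\alpha}\otimes w^{ab}_{\alpha\beta}, \tag{2.1}$$

$$w^{ab}_{\alpha\beta}=\sum_\chi\sigma_{k,\chi}\,w^{ak}_{\alpha\chi}\otimes w^{kb}_{\chi\beta}\qquad(a<k<b). \tag{2.2}$$

We make two assumptions, with constants $\gamma,\sigma_0,K>0$, $0<\theta<1$, and $D\in\mathbb N$.

**(A1)** *Parent Hamiltonian with a local gap.* For every $I=(a,b]$ with at least two modes, $\ker H_I=\operatorname{image}\Gamma_{ab}$ and $H_I\ge\gamma(1-\Pi_I)$.

**(A2)** *Uniform injectivity.* All TT ranks of $\Omega$ equal $D$, all $\sigma_{j,\alpha}\ge\sigma_0$, and $\|\Gamma_{ab}^*\Gamma_{ab}-1\|\le K\theta^{b-a}$.

By (A1), $h_j\Omega=0$ for all $j$; this is the meaning of *frustration-free*. The smallest eigenvalue of $H$ is zero and is simple. Translation invariance is not required, and the terms need not commute.

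**THEOREM 2.2.** *There are $\ell_0,C,c>0$, depending only on $D,\gamma,\sigma_0,K,\theta$, with the following property. Assume* (A1) *and* (A2), *let $\ell\ge\ell_0$, and use the rank rule with any $R\ge D$. Then, for every initial guess $U\ne0$,*

$$\mathcal J(U^+)\le q\,\mathcal J(U),\qquad q=Ce^{-c\ell}\le\tfrac12 .$$

*In particular, the iterate $U^{(t)}$ after $t\ge1$ half sweeps satisfies*

$$\gamma\bigl(1-|\langle U^{(t)},\Omega\rangle|^2\bigr)\le\mathcal J(U^{(t)})\le d\,q^t .$$

*Remark.* Fix $\ell$, $R$, and a bound on the mode sizes, and start with ranks at most $R$, for example with rank one. All micro-problems then have bounded size, and the recursions of [11, section 5] assemble them in $O(d)$ operations per half sweep. Energy error $\varepsilon$ needs $O(d\log(d/\varepsilon))$ micro-steps. Error $\varepsilon$ per mode needs $O(\log(1/\varepsilon))$ half sweeps, whatever $d$ is.

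### 2.4. Frustrated operators.

For the second result let $n_j=n$ for all $j$. We replace (A1) and (A2) by the following assumptions, with $K\ge1$ and $0<\theta<1$.

**(B1)** The smallest eigenvalue $\Lambda$ of $H$ is simple, with unit eigenvector $\Omega$ and spectral gap at least $\gamma$.

**(B2)** Let $J\subset I$ be intervals. If $\langle O^*[H,O]\rangle_\rho\ge0$ for every operator $O$ on $\mathcal H_I$, then

$$\|\rho_J-\Omega_J\|_1\le K^{|J|}\,\theta^{\operatorname{dist}(J,\,\mathbb Z\setminus I)} .$$

The premise of (B2) is the usual definition of a local ground state on $I$. No assumption is made on the ranks of $\Omega$.

**THEOREM 2.3.** *There are $\ell_0,C,c>0$, depending only on $n,\gamma,K,\theta$, with the following property. Assume* (B1) *and* (B2), *let $\ell\ge\ell_0$, and use the tolerance rule. Then, for every initial guess $U\ne0$,*

$$\mathcal J(U^+)-\Lambda\le C\,d\,(e^{-c\ell}+\tau).$$

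*Moreover, $\dim\mathcal L_i\le n^{2\ell}\dim\mathcal R_{i+1}$.*

Thus a rank-one guess, a block length $O(\log(d/\varepsilon))$, and a tolerance of order $\varepsilon/d$ give error $\varepsilon$ in one half sweep. The micro-problems then have size polynomial in $d/\varepsilon$.

## 3. Cutting and joining tensors.

In this section and the next, (A1) and (A2) are in force, and all constants depend only on the parameters in these assumptions. We show how to replace one end of a tensor by the ground state and how to join two such tensors. The errors must be proportional to the energy nearby, since an additive error would prevent convergence to zero. The assumptions are invariant under reflection, so each lemma has a mirror image.

### 3.1. Replacing the right part by the ground state.

Put $\vartheta=\theta^{1/2}$.

**LEMMA 3.1.** *There is $C_1\ge1$ such that, for every $1\le j<d$, some channel $T_j$ on the modes $>j$ has all its outputs supported in $\mathcal H_{\le j}\otimes\mathcal R_j^\Omega$ and satisfies*

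$$M_j:=T_j^*(h_j)\le C_1\sum_{k\ge j}\vartheta^{k-j}h_k. \tag{3.1}$$

Such a channel has $T_j^*(h_k)=h_k$ for $k<j$ and $T_j^*(h_k)=0$ for $k>j$. The construction locates the first defect to the right of $j$ and reads off the rank index from the segment before it.

*Proof.* Fix an integer $w\ge1$ with $K\theta^w\le1/2$, and put $k_0=\min(j+w,d)$. For $k_0\le k\le d$, write $\Gamma_k=\Gamma_{jk}$. Then $\Gamma_k^*\Gamma_k\ge1/2$, and $\Gamma_d$ is an isometry.

Let $V_k=\Gamma_k(\Gamma_k^*\Gamma_k)^{-1/2}$ and $Q_k=V_kV_k^*$. By (2.2), the projectors $Q_k$ decrease with $k$. Set $Q_{d+1}=0$ and $\Delta_k=Q_k-Q_{k+1}$. For $Z\in\mathbb C^{D\times D}$ define

$$Z_k=V_k(Z\otimes1)V_k^*,\qquad \Phi(Z)=\langle e_1,Ze_1\rangle(1-Q_{k_0})+\sum_{k=k_0}^d\Delta_kZ_k\Delta_k .$$

The map $\Phi$ is unital and completely positive. Identify $e_\alpha$ with $v_{j,\alpha}$, and let $T_j$ be the channel dual to $\Phi$.

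Let $\|Z\|\le1$. Assumption (A2) gives

$$Z_k\Gamma_k=\Gamma_k(Z\otimes1)+O(\theta^{k-j}) \tag{3.2}$$

in operator norm. By (2.2), $\Gamma_{k+1}=(\Gamma_k\otimes1)(1\otimes A)$, where $Ae_\beta=\sum_\chi\sigma_{k,\chi}e_\chi\otimes w^{k,k+1}_{\chi\beta}$. The map $A$ is an isometry by (2.1). Hence also $Z_k\Gamma_{k+1}=\Gamma_{k+1}(Z\otimes1)+O(\theta^{k-j})$. Comparison with (3.2) for $k+1$ yields

$$Z_kQ_{k+1}=Z_{k+1}+O(\theta^{k-j}).$$

The same holds for $Z^*$. Expanding $Z_k=(\Delta_k+Q_{k+1})Z_k(\Delta_k+Q_{k+1})$, we find

$$Z_k=\Delta_kZ_k\Delta_k+Z_{k+1}+O(\theta^{k-j}).$$

Summation, with $Z_d=\Delta_dZ_d\Delta_d$, shows that $\Phi(Z)Q_k=Z_k+O(\theta^{k-j})$. Therefore

$$\Phi(Z)\Gamma_k=\Gamma_k(Z\otimes1)+O(\theta^{k-j}). \tag{3.3}$$

For $k=d$ there is no error term.

Let $\bar h$ be the compression of $h_j$ to $\mathbb C^{n_j}\otimes\mathcal R_j^\Omega$. Then $M_j=(\mathrm{id}\otimes\Phi)(\bar h)$ and $\bar hv_{j-1,\alpha}=0$ for all $\alpha$. By (A1), (2.1), and (2.2), every $\xi\in\ker H_{[j,k]}$ has the form $\xi=\Gamma_k\zeta$. Here the factor of $\zeta$ in $\mathbb C^{n_j}\otimes\mathcal R_j^\Omega$ lies in $\mathcal R^\Omega_{j-1}$, so $\bar h\zeta=0$. Also $\|\zeta\|\le\sqrt2\|\xi\|$. Applying (3.3) to the $D^2$ matrix units in the expansion of $\bar h$ gives

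$$\|M_j\Pi_{[j,k]}\|\le C\theta^{k-j},\qquad M_j\Pi_{[j,d]}=0 .$$

Since $0\le M_j\le1$, the first bound extends to $j\le k<k_0$ after increasing $C$.

Now take any $\xi$ and decompose it with the decreasing projectors $\Pi_{[j,k]}$, starting from $\Pi_{[j,j]}=1$. This gives

$$\|M_j^{1/2}\xi\|\le C\sum_{k=j}^{d-1}\vartheta^{k-j}\|(1-\Pi_{[j,k+1]})\xi\| .$$

The Cauchy–Schwarz inequality and (A1) imply $M_j\le C\sum_{k=j}^{d-1}\vartheta^{k-j}H_{[j,k+1]}$. Summing the geometric series gives (3.1). ∎

### 3.2. Averaging over the cut.

The constant $C_1$ is not small. We gain a small factor by choosing the cut at random within a block.

Set $m_1=1$ and $m_N=d$. For $1<p<N$, choose $m_p\in B_p$ with at least $\ell/3$ modes of $B_p$ on either side. Define

$$E_k=H_{[m_k,m_{k+1}]},\qquad X_p=\sum_{k<p}E_k,\qquad Y_p=\sum_{k\ge p}E_k,$$

$$S_p^-=\sum_{k<p}2^{k+1-p}E_k,\qquad S_p^+=\sum_{k\ge p}2^{p-k}E_k,\qquad S_p=S_p^-+S_p^+ ,$$

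where $1\le k\le N-1$. Thus $H=X_p+Y_p$, and $S_p$ measures the energy near $m_p$. Each $E_k$ has between $\ell/2$ and $4\ell$ terms, one of which is $h_{c_k}$.

From now on $\delta=Ce^{-c\ell}$, with $C$ large enough and $c>0$ small enough for the estimates of this section. We take $\ell_0$ so large that $\delta\le1/8$, $\vartheta^{\ell/2}\le1/2$, and $K\theta^{\ell/3}\le1/4$. It will be increased further to make $\delta\ell$ small. From (3.1),

$$M_{m_p}\le C_1S_p^+\quad(p<N),\qquad M_{c_i}\le C_1E_i+\delta S_{i+1}^+ . \tag{3.4}$$

**LEMMA 3.2.** *For $1<p<N$ there is a channel $T$ on the modes $>c_{p-1}$ whose outputs are supported in $\ker Y_p$ and for which*

$$T^*(E_k)=E_k\quad(k<p-1),\qquad T^*(E_{p-1})\le E_{p-1}+\delta S_p .$$

*Proof.* Put $j_0=c_{p-1}$, $j_1=j_0+\lfloor\ell/6\rfloor$, and $\omega=(1-\vartheta)/C_1$. Let $(\pi_j)$ be the probability distribution on $[j_0,j_1]$ with distribution function

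$$F_k=\min\{1,e^{-\omega(j_1-k)}\}\qquad(k\ge j_0).$$

Then $\pi_{j_0}=F_{j_0}$, and $\pi_j\le\omega F_j$ for $j>j_0$. Set $T=\sum_j\pi_jT_j$. Since $j_1<m_p$, only the last assertion needs proof.

By (3.1), $T^*(E_{p-1})$ is bounded by a combination of the terms $h_k$. For $m_{p-1}\le k<j_0$ the coefficient is one. For $k\ge j_0$ it is

$$1-F_k+C_1\sum_{j\le k}\pi_j\vartheta^{k-j}\le 1-F_k+\frac{C_1\omega}{1-\vartheta}F_k+C_1F_{j_0}=1+C_1F_{j_0}\le1+\delta .$$

We use this bound for the terms of $E_{p-1}$. If $h_k$ belongs to $E_t$ with $t\ge p$, then $F_k=1$, and the coefficient is at most

$$C_1\vartheta^{k-j_1}\le C_1\vartheta^{\ell/6}\,2^{p-t}\le\delta\,2^{p-t}.\qquad∎$$

### 3.3. Joining two minimizers.

For $1\le p\le N$ define

$$\mathcal A_p=(\mathcal L_{p-1}\otimes\mathcal H_{>c_{p-1}})\cap\ker Y_p,\qquad \mathcal B_p=(\mathcal H_{\le c_p}\otimes\mathcal R_p)\cap\ker X_p .$$

Both spaces are nonzero, because in each case the two constraints concern disjoint sets of modes. Let $\mu_p$ and $\nu_p$ be the minima of $\mathcal J$ on $\mathcal A_p$ and $\mathcal B_p$. These are the values of the bases described in the introduction. They satisfy

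$$\mu_1=\nu_N=0,\qquad \mu_N\le\mathcal J(U^+),\qquad \nu_1\le\mathcal J(U). \tag{3.5}$$

**LEMMA 3.3.** *Let $\varphi\in\mathcal A_i$ and $\psi\in\mathcal B_{i+1}$ be unit minimizers. There is a nonzero $g\in\mathcal V_i$, of rank at most $D$ at the cut $c_i$, with*

$$\mathcal J(g)\le\mu_i+\nu_{i+1}+\delta\bigl(\langle S_i^-\rangle_\varphi+\langle S_{i+1}^+\rangle_\psi\bigr).$$

*Proof.* Put $a=m_i-1$ and $b=m_{i+1}$. By (A1), we can write $\varphi=\sum_\alpha\varphi_\alpha\otimes v_{a,\alpha}$ and $\psi=\sum_\beta u_{b,\beta}\otimes\psi_\beta$. Define

$$g=\sum_{\alpha,\beta}\varphi_\alpha\otimes w^{ab}_{\alpha\beta}\otimes\psi_\beta .$$

Then $g\in\mathcal V_i$ and $E_ig=0$. The rank bound follows from (2.2).

Let $G$ be the Gram matrix of the $\psi_\beta$, and let $G_0=\operatorname{diag}(\sigma_{b,\beta}^2)$. Up to transposition, these matrices represent the marginals of $\psi$ and $\Omega$ on the modes $\le b$. We claim that

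$$\|G-G_0\|_1\le C\langle S_{i+1}^+\rangle_\psi^{1/2}. \tag{3.6}$$

For $b=d$ both matrices equal one. Otherwise the state $T_b\psi$ has the same left marginal as $\psi$, and its total energy is $\langle M_b\rangle_\psi\le C_1\langle S^+_{i+1}\rangle_\psi$. Since $H\ge\gamma(1-\Omega\Omega^*)$, any state of energy $e$ is within $2\sqrt{e/\gamma}$ of $\Omega$ in trace norm. This proves (3.6).

Define $V$ on $\mathcal R^\Omega_{a+1}$ by $Vv_{a+1,\chi}=\sum_\beta w^{a+1,b}_{\chi\beta}\otimes\psi_\beta$. Then $g=V\varphi$ by (2.1) and (2.2). Write $V^*V=1+Z$ and $\mathcal E=\Gamma_{a+1,b}^*\Gamma_{a+1,b}-1$. We have $\operatorname{tr}G=\operatorname{tr}G_0=1$, and $V$ would be an isometry if $G=G_0$, by (2.1). Hence

$$Z_{\chi\chi'}=\sum_{\beta,\beta'}\mathcal E_{\chi\beta,\chi'\beta'}(G-G_0)_{\beta\beta'},\qquad \|Z\|\le K\theta^{\ell/2}\|G-G_0\|_1\le\tfrac12 .$$

In particular, $\|g\|^2\ge1/2$.

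Suppose $i>1$. The operator $X_i$ acts on the modes $\le a+1$, and $\langle X_i\rangle_\varphi=\mu_i$. Therefore

$$\langle g,(X_i-\mu_i)g\rangle=\langle Z\varphi,(X_i-\mu_i)\varphi\rangle .$$

Let $P=\Pi_{[m_i,d]}$. The vector $PZ\varphi$ lies in $\mathcal A_i$, so it is orthogonal to $(X_i-\mu_i)\varphi$ by stationarity. Moreover, $X_i-h_a$ commutes with $P$, and $P\varphi=\varphi$. The last expression thus equals $\langle(1-P)Z\varphi,h_a\varphi\rangle$. Using $h_a^2\le h_a\le S_i^-$ and (3.6), we obtain

$$|\langle g,(X_i-\mu_i)g\rangle|\le C\theta^{\ell/2}\langle S_i^-\rangle_\varphi^{1/2}\langle S^+_{i+1}\rangle_\psi^{1/2}.$$

For $i=1$ the left side vanishes. By reflection, the same bound holds for $\langle g,(Y_{i+1}-\nu_{i+1})g\rangle$. Add the two bounds, use $H=X_i+E_i+Y_{i+1}$, and divide by $\|g\|^2$. ∎

## 4. Contraction of a half sweep.

We first bound the local energies appearing in section 3 in terms of the values $\mu_p$ and $\nu_p$. We then estimate the truncation error and prove Theorem 2.2.

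### 4.1. Weighted values.

Define

$$\kappa_p=\mu_p-\min_{\xi\in\mathcal A_p,\ \|\xi\|=1}\langle X_p-\tfrac12S_p^-\rangle_\xi,\qquad \kappa_p'=\nu_p-\min_{\xi\in\mathcal B_p,\ \|\xi\|=1}\langle Y_p-\tfrac12S_p^+\rangle_\xi .$$

These numbers lie in $[0,4\ell]$, and $\kappa_1=\kappa_N'=0$. Put $\bar\kappa_i=\kappa_i+\kappa'_{i+1}$. The minimizers in Lemma 3.3 satisfy $\langle S_i^-\rangle_\varphi\le2\kappa_i$ and $\langle S_{i+1}^+\rangle_\psi\le2\kappa_{i+1}'$. Consequently

$$\lambda_i\le\mathcal J(g)\le\mu_i+\nu_{i+1}+2\delta\bar\kappa_i . \tag{4.1}$$

**LEMMA 4.1.** *For $0\le s\le1$,*

$$X_p\ge\mu_p-s\kappa_p+\tfrac s2S_p^--\delta S_p\quad\text{on }\mathcal L_{p-1}\otimes\mathcal H_{>c_{p-1}}, \tag{4.2}$$

$$Y_p\ge\nu_p-s\kappa_p'+\tfrac s2S_p^+-\delta S_p\quad\text{on }\mathcal H_{\le c_p}\otimes\mathcal R_p. \tag{4.3}$$

*Moreover,*

$$\kappa_{p+1}\le\mu_{p+1}-\mu_p+\tfrac34\kappa_p,\qquad \sum_p\kappa_p\le4\mu_N,\qquad\sum_p\kappa'_p\le4\nu_1. \tag{4.4}$$

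*Proof.* On $\mathcal A_p$, a convex combination of the two defining inequalities gives $X_p-\frac s2S_p^-\ge\mu_p-s\kappa_p$. For $1<p<N$, apply this to the output of the channel in Lemma 3.2. The coefficient of $E_{p-1}$ lies in $[0,1]$, so (4.2) follows. For $p=1$ the assertion is trivial, and for $p=N$ no channel is needed. Reflection gives (4.3).

The left spaces are nested, so (4.2) holds on $\mathcal A_{p+1}$. There $S_p^+=E_p$. Taking $s=3/4$, we find

$$X_{p+1}-\tfrac12S^-_{p+1}=X_p-\tfrac14S_p^-+\tfrac12E_p\ge\mu_p-\tfrac34\kappa_p+(\tfrac18-\delta)S_p^-+(\tfrac12-\delta)E_p .$$

The last two terms are nonnegative, which proves the recursion in (4.4). Summing it and using $\mu_1=\kappa_1=0$ gives the second bound. The third is its mirror image. ∎

### 4.2. The SVD truncation.

The micro-problem need not have a spectral gap, and $W_i$ need not be close to $\Omega$. Nevertheless, $W_i$ is close to a tensor of rank $R$ at the cut $c_i$. Put

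$$\kappa_*=\frac{\gamma\sigma_0^2}{24D}.$$

**LEMMA 4.2.** *Use the rank rule with $R\ge D$. If $\kappa_i\le\kappa_*$, then*

$$\|W_i''\|^2\le C\delta\bar\kappa_i,\qquad \mathcal J(U_i)\le\lambda_i+C\delta\bar\kappa_i .$$

*Proof.* Write $W=W_i$ and $\bar S=S_i^-+S^+_{i+1}$.

*Step 1: the energy of $W$ near the cut.* We have

$$S_i=S_i^-+E_i+\tfrac12S^+_{i+1},\qquad S_{i+1}=\tfrac12S_i^-+E_i+S^+_{i+1}.$$

Add (4.2) for $p=i$ and (4.3) for $p=i+1$, both with $s=5\delta$. On $\mathcal V_i$ this gives

$$H\ge\mu_i+\nu_{i+1}-5\delta\bar\kappa_i+\delta\bar S+(1-2\delta)E_i .$$

Comparison with (4.1) shows that

$$\langle\bar S\rangle_W\le7\bar\kappa_i,\qquad\langle E_i\rangle_W\le10\delta\bar\kappa_i . \tag{4.5}$$

Now (4.3) with $s=0$ gives $\langle Y_{i+1}\rangle_W\ge\nu_{i+1}-9\delta\bar\kappa_i$. By (4.1) again,

$$\langle X_i+E_i\rangle_W\le\mu_i+11\delta\bar\kappa_i .$$

Let $\rho=T_{c_i}W$. This state has the same marginal as $W$ on the modes $\le c_i$, and it is supported in

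$$\mathcal T=\mathcal L_{i-1}\otimes\mathcal H_{B_i}\otimes\mathcal R^\Omega_{c_i}.$$

By (3.4) and (4.5),

$$\langle H\rangle_\rho\le\langle X_i+E_i+M_{c_i}\rangle_W\le\mu_i+C\delta\bar\kappa_i. \tag{4.6}$$

*Step 2: a subspace of low energy.* On $\mathcal T$ we have $Y_{i+1}=0$. Thus (4.2), with $s=2\delta$ and with $s=1$, gives

$$H\ge\mu_i-2\delta\kappa_i,\qquad H\ge\mu_i-\kappa_i+\tfrac38(S_i^-+E_i)\qquad\text{on }\mathcal T. \tag{4.7}$$

Let $\mathcal S\subset\mathcal T$ be the spectral subspace of the compression of $H$ to $\mathcal T$ for the eigenvalues $\le\mu_i+\kappa_*$. Let $P_{\mathcal S}$ be its projector. The first inequality in (4.7), together with (4.6), implies

$$\langle1-P_{\mathcal S}\rangle_\rho\le C\delta\bar\kappa_i. \tag{4.8}$$

The second implies

$$S_i^-+E_i\le6\kappa_*\quad\text{on }\mathcal S. \tag{4.9}$$

*Step 3: the bound $D\dim\mathcal S\le R$.* If $i=1$, then (4.9) says that $H<\gamma$ on $\mathcal S$. Hence $\dim\mathcal S\le1$.

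Let $i>1$, and put $a=m_{i-1}-1$ and $b=c_{i-1}$. Consider the linear map

$$F:\mathcal S^D\to\mathcal L_{i-1},\qquad F(\xi_1,\dots,\xi_D)=\sum_\beta\sigma_{b,\beta}^{-1}(1\otimes v_{b,\beta}^*)\,\xi_\beta .$$

We show that it is injective. Normalize $\sum_\beta\|\xi_\beta\|^2=1$, and let $\Pi=\Pi_{(a,d]}$. On $\mathcal S$ we have $Y_{i-1}=E_{i-1}+E_i\le6\kappa_*$. Therefore (A1) gives

$$\sum_\beta\|(1-\Pi)\xi_\beta\|^2\le\frac{6\kappa_*}\gamma=\frac{\sigma_0^2}{4D}\le\frac14 .$$

By the Cauchy–Schwarz inequality, the parts $(1-\Pi)\xi_\beta$ contribute to $F$ a vector of norm at most $1/2$.

Write $\Pi\xi_\beta=\sum_\alpha z_{\alpha\beta}\otimes v_{a,\alpha}$. By (2.1), these parts contribute $\sum_{\alpha,\beta}z_{\alpha\beta}\otimes w^{ab}_{\alpha\beta}$. Since $\Gamma_{ab}^*\Gamma_{ab}\ge1/2$, the squared norm of this vector is at least

$$\tfrac12\sum_{\alpha,\beta}\|z_{\alpha\beta}\|^2\ge\tfrac38>\tfrac14 .$$

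Thus $F$ is injective, and $D\dim\mathcal S\le\dim\mathcal L_{i-1}\le R$.

*Step 4: conclusion.* Every element of $\mathcal T$ has rank at most $D$ at the cut $c_i$. By Step 3, the column spaces of all elements of $\mathcal S$ lie in a common space of dimension at most $R$. By (4.8), the left marginal of $\rho$ has weight at most $C\delta\bar\kappa_i$ outside this space. The same is then true of $W$. Optimality of the truncated SVD gives $\|W_i''\|^2\le C\delta\bar\kappa_i$.

Since $\bar\kappa_i\le8\ell$, this is at most $1/2$ when $\ell_0$ is large. Lemma 2.1 and $0\le h_{c_i}\le1$ now yield

$$\mathcal J(U_i)-\lambda_i\le2\bigl(\langle h_{c_i}\rangle_W^{1/2}+\|W_i''\|\bigr)\|W_i''\| .$$

As $h_{c_i}\le E_i$, the second assertion follows from (4.5). ∎

### 4.3. Proof of Theorem 2.2.

Suppose that $\kappa_i\le\kappa_*$, as is true for $i=1$. By (4.1) and Lemma 4.2,

$$\mathcal J(U_i)\le\mu_i+\nu_{i+1}+C\delta\bar\kappa_i. \tag{4.10}$$

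On the other hand, $U_i\in\mathcal L_i\otimes\mathcal H_{B_{i+1}}\otimes\mathcal R_{i+1}$. Adding (4.2) and (4.3) for $p=i+1$ and $s=4\delta$ gives

$$\mathcal J(U_i)\ge\mu_{i+1}+\nu_{i+1}-4\delta(\kappa_{i+1}+\kappa'_{i+1}).$$

The value $\nu_{i+1}$ of the old basis cancels, and we are left with

$$\mu_{i+1}-\mu_i\le C\delta(\kappa_i+\kappa_{i+1}+\kappa'_{i+1}). \tag{4.11}$$

The right side is at most $12C\delta\ell$, which is below $\kappa_*/4$ when $\ell_0$ is large. The recursion in (4.4) then gives $\kappa_{i+1}\le\kappa_*$. By induction, (4.10) and (4.11) hold throughout the half sweep.

Sum (4.11) for $i\le N-2$ and add (4.10) for $i=N-1$. With (3.5) and (4.4), we obtain

$$\mathcal J(U^+)\le C\delta\sum_p(\kappa_p+\kappa_p')\le4C\delta\bigl(\mathcal J(U^+)+\mathcal J(U)\bigr).$$

For $4C\delta\le1/4$ this gives $\mathcal J(U^+)\le8C\delta\,\mathcal J(U)$. The argument applies to the reverse half sweep by reflection. The last assertion of the theorem follows from $\mathcal J(U)\le d$ and $H\ge\gamma(1-\Omega\Omega^*)$. ∎

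*Remark.* In [11, section 3.2(b)], the micro-problem is instead minimized over matrices of bounded rank. Theorem 2.2 also holds when this minimization is exact and the rank bound is at least $D$. Indeed, the tensor $g$ of Lemma 3.3 is then admissible, so (4.10) follows directly from (4.1).

## 5. One half sweep for frustrated operators.

We now assume (B1) and (B2). Constants depend only on $n,\gamma,K,\theta$. The same cancellation takes place, but joining two states now causes a small additive error.

We use two known consequences of (B1). By the area law of Hastings [9, Theorem and equation (28)], the singular values of $\Omega$ at every cut satisfy

$$\sum_{\alpha>k}\sigma_{j,\alpha}^2\le Ck^{-c}. \tag{5.1}$$

By exponential clustering [15, Theorem 4.1], operators $A$ on the modes $\le a$ and $B$ on the modes $>b$, where $a<b$, satisfy

$$|\langle AB\rangle_\Omega-\langle A\rangle_\Omega\langle B\rangle_\Omega|\le Ce^{-c(b-a)}\|A\|\,\|B\|. \tag{5.2}$$

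### 5.1. Joining states that agree locally with the ground state.

**LEMMA 5.1.** *Let $1\le a<b<d$, $m=b-a$, and $J=[a,b+1]$. Suppose that $\rho_J$ and $\rho'_J$ are within $\eta$ of $\Omega_J$ in trace norm. Then there is a state $\pi$ with*

$$\pi_{\le a}=\rho_{\le a},\qquad\pi_{>b}=\rho'_{>b},\qquad\|\pi_J-\Omega_J\|_1\le2\eta+Ce^{-cm}.$$

*Proof.* Let $\Delta$ be the difference between the marginal of $\Omega$ outside $(a,b]$ and $\Omega_{\le a}\otimes\Omega_{>b}$. Let $P$ project onto the $k$ leading eigenvectors of $\Omega_{\le a}$. By (5.1), $\|\Delta-P\Delta P\|_1\le Ck^{-c/2}$. By (5.2) and duality, each of the at most $k^2$ blocks of $P\Delta P$ has trace norm at most $Ce^{-cm}$. Choosing $k$ to grow exponentially in $m$ at a sufficiently small rate, and decreasing $c$, gives

$$\epsilon:=\|\Delta\|_1\le Ce^{-cm}.$$

Take two copies of the chain, and let $S$ exchange their modes $\le a$. Outside the two copies of $(a,b]$, the marginals of $\Omega\otimes\Omega$ and $S(\Omega\otimes\Omega)$ are both within $2\epsilon$ of $(\Omega_{\le a}\otimes\Omega_{>b})^{\otimes2}$. Their fidelity is therefore at least $1-2\epsilon$. Uhlmann's theorem [19] states that the fidelity is the largest overlap of two purifications attainable by a unitary on the purifying factor. Thus some unitary $V$ on the two copies of $(a,b]$ satisfies

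$$\|VS(\Omega\otimes\Omega)-\Omega\otimes\Omega\|\le2\sqrt\epsilon .$$

Let $\pi$ be the marginal of $VS(\rho'\otimes\rho)SV^*$ on the first copy. Its two outer marginals are as claimed. Its marginal on $J$ is the image of $\rho'_J\otimes\rho_J$ under a fixed channel, and this channel maps $\Omega_J\otimes\Omega_J$ to within $4\sqrt\epsilon$ of $\Omega_J$. Channels do not increase trace distances, which proves the last bound. ∎

### 5.2. Proof of Theorem 2.3.

In each block $B_p$ choose $J_p=[a_p,b_p+1]$ at distance at least $\ell/4$ from its ends. Take $b_p-a_p=\lceil\omega\ell\rceil$, where $\omega>0$ is so small that $K^{|J_p|}\theta^{\ell/4}\le Ce^{-c\ell}$. Call a state *good at $p$* if its marginal on $J_p$ is within $Ce^{-c\ell}+2\tau$ of $\Omega_{J_p}$.

Suppose that $\xi$ is a unit minimizer of $\mathcal J$, with value $\lambda$, on a space invariant under all operators $O$ on $B_p$. Then

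$$\langle O^*[H,O]\rangle_\xi=\langle O\xi,(H-\lambda)O\xi\rangle-\langle O^*O\xi,(H-\lambda)\xi\rangle\ge0,$$

because the first term is nonnegative and the second vanishes. By (B2), $\xi$ is good at $p$ even without the allowance $2\tau$. The trace-norm distance between $U_i$ and $W_i$ is $2\|W_i''\|$. Hence $U_i$ is good at $i+1$. Lemma 2.1 gives $\mathcal J(U_i)\le\lambda_i+2\tau$.

Define the excess energies

$$x_p(\rho)=\langle H_{\le a_p}\rangle_\rho-\langle H_{\le a_p}\rangle_\Omega,\qquad y_p(\rho)=\langle H_{>b_p}\rangle_\rho-\langle H_{>b_p}\rangle_\Omega .$$

For $\rho,\rho'$ good at $p$, let $\rho\,|_p\,\rho'$ denote the state given by Lemma 5.1. Since $H_{J_p}$ has at most $2\ell$ terms, there is $e=C\ell(e^{-c\ell}+\tau)$ such that

$$\langle H\rangle_\rho-\Lambda\ge x_p(\rho)+y_p(\rho)-e, \tag{5.3}$$

$$\langle H\rangle_{\rho|_p\rho'}-\Lambda\le x_p(\rho)+y_p(\rho')+e. \tag{5.4}$$

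Let $\Lambda+f_i$ be the minimum of $\mathcal J$ on $\mathcal L_i\otimes\mathcal H_{>c_i}$, so that $f_0=0$. Let $\varphi$ be a unit minimizer for $f_{i-1}$. It is good at $i$.

The state $\Omega\,|_i\,\varphi$ has energy at least $\Lambda$, so (5.4) gives $y_i(\varphi)\ge-e$. By (5.3), $x_i(\varphi)\le f_{i-1}+2e$. The state $\rho=\varphi\,|_i\,\Omega$ therefore has energy at most $\Lambda+f_{i-1}+3e$. It agrees with $\Omega$ on the modes $>b_i$, so it is good at $i+1$, and

$$x_{i+1}(\rho)\le f_{i-1}+4e .$$

Next, $\rho\,|_{i+1}\,U_i$ is supported in $\mathcal V_i$. Hence

$$\mathcal J(U_i)-\Lambda\le\lambda_i-\Lambda+2\tau\le f_{i-1}+y_{i+1}(U_i)+5e+2\tau .$$

Comparing with (5.3), the term $y_{i+1}(U_i)$ cancels, and $x_{i+1}(U_i)\le f_{i-1}+6e+2\tau$. Finally, $U_i\,|_{i+1}\,\Omega$ is supported in $\mathcal L_i\otimes\mathcal H_{>c_i}$. Thus

$$f_i\le f_{i-1}+7e+2\tau .$$

In the last step $\lambda_{N-1}=\Lambda+f_{N-2}$. Summation and $N\le d/\ell$ give the energy bound. The rank bound holds because the row space of $W_i$ lies in $\mathcal H_{B_{i+1}}\otimes\mathcal R_{i+1}$. ∎

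## 6. Examples and limitations.

### 6.1. Injective matrix product states.

Take a translation-invariant matrix product state of rank $D$ with a primitive transfer operator. Keep $d-2$ consecutive sites, and represent each of the two remaining half-chains by one mode of size $D$. The singular values are then the same at every cut, and (A2) expresses the exponential convergence of the powers of the transfer operator.

After a fixed preliminary grouping of sites, choose a nearest-neighbor term, and two end terms, whose kernels are the images of the corresponding maps $\Gamma_{j-1,j+1}$. The kernel identity and the uniform gap in (A1) are the standard properties of these parent Hamiltonians [8, 14]. The end terms preserve a uniform gap: their compressions to the ground space of a long segment converge, and the dimension of the kernel stays fixed.

Theorem 2.2 therefore applies with a block length independent of $d$. For the AKLT chain [1] with spin-1/2 ends, $D=2$.

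### 6.2. Weakly coupled modes.

Let $H$ be a sum of one-mode operators, each with a simple lowest eigenvalue and a uniform gap, plus arbitrary sufficiently small nearest-neighbor couplings. After shifting and scaling, it has the form of section 2.1. The uniform gap (B1) is proved in [23]. Estimate (B2) is Yarotsky's comparison theorem for local ground states [24, Theorem 2]; see also [10]. These operators are in general frustrated, and Theorem 2.3 applies to them.

### 6.3. Blocks are necessary.

The block length in Theorem 2.2 cannot be chosen independently of the local gap. Let $n_j=2$ and $0<\gamma<1$. Let every $h_j$ be diagonal, with values $0,1,1,\gamma$ on the index pairs $00,01,10,11$. Then (A1) and (A2) hold with $\Omega=e_0^{\otimes d}$ and $D=1$.

Start from the rank-one tensor $e_1^{\otimes d}$, and let $N\ge3$. Every other basis tensor in a micro-space contains a pair $01$ or $10$, which costs one. It saves at most $(4\ell+1)\gamma$. If $(4\ell+1)\gamma<1$, the initial guess is the unique minimizer, up to a phase, of every micro-problem. MALS then never leaves it, for any $R$.

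## 7. Conclusion and outlook.

For parent Hamiltonians of uniformly injective tensor trains with a uniform local gap, MALS on sufficiently long fixed blocks converges from every initial guess. Its rate is independent of the order, and ordinary SVD truncation to the rank of the solution suffices. For gapped frustrated operators with exponentially indistinguishable local ground states, one half sweep gives an error per mode of order $e^{-c\ell}+\tau$. Both results carry the mechanism behind the one-sweep recovery in [11] over to eigenvalue problems: a poor right basis has little influence on the quality of the new left basis.

We have assumed exact solution of the micro-problems and have not optimized the block length. For frustrated operators with fixed $\ell$, we have not shown that further sweeps remove the remaining error at a rate independent of $d$. Such a result would have to use the growth of the bases from one sweep to the next.
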